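# Entropy inequalities for symmetric random variables via low-dimensional marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Jog showed that the normalized sum of the coordinates of a sign-symmetric random vector $X$ in $\mathbb R^n$ has entropy at least $h(X)/n$. We strengthen this bound for vectors with finite entropy and finite second moment. For every $n\ge3$, a fraction of order $1/\log n$ of $h(X)/n$ can be replaced by the average entropy of the coordinates. This is a strict improvement whenever the coordinates are dependent. For large $n$, almost all of $h(X)/n$ can be replaced by the entropy per coordinate of small marginals: with marginals of dimension $k\le n/2$, the weight left on $h(X)/n$ is at most $9\cdot3^{-\sqrt{k/(2\lceil\log_2n\rceil)}}$. This weight cannot be zero, and no improvement of this form exists for $n=2$. Without symmetry, the same bounds hold on average over the signs of the summands.

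## 1 Introduction

The Entropy Power Inequality (EPI) of Shannon and Stam [1, 2], in the form due to Lieb [3], says that independent real random variables satisfy
$$h\Big(\sum_{i=1}^n a_iX_i\Big)\ge\sum_{i=1}^n a_i^2\,h(X_i)\qquad\text{whenever }\sum_{i=1}^n a_i^2=1. \tag{1}$$
If the variances and entropies are finite and no $a_i$ vanishes, equality holds exactly for Gaussians with a common variance [4].

Hao and Jog [5] found a version of (1) that allows dependence. Call $X=(X_1,\dots,X_n)$ *symmetric* if its law is unchanged when the sign of any one coordinate is reversed. Their main theorem states that such a vector satisfies
$$h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ge\frac{h(X)}n. \tag{2}$$
Compared with (1) for equal weights, this bound loses $\mathrm{TC}(X)/n$, where $\mathrm{TC}(X)=\sum_ih(X_i)-h(X)$ is the total correlation. All dependence is charged at the same rate, whether it involves two coordinates or all of them. We show that for $n\ge3$ the rate can be lowered, and that dependence which is invisible in small marginals costs very little.

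For $1\le k\le n$, let
$$H_k=\binom nk^{-1}\sum_{|T|=k}\frac{h(X_T)}k$$
be the average entropy per coordinate of the $k$-dimensional marginals. Han's inequality [6] gives $H_1\ge H_2\ge\dots\ge H_n=h(X)/n$, so (2) uses the smallest member of this sequence. Put $\ell=\lceil\log_2n\rceil$. For symmetric $X$ with finite entropy and finite second moment, our results are as follows.

**Theorem 1 (symmetric case).** *For $n\ge3$, there is an explicit constant $c_n\ge\frac1{4(\ell+1)}$ such that*
$$h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ge\frac{h(X)}n+c_n\frac{\mathrm{TC}(X)}n.$$

**Theorem 2 (symmetric case).** *If $n\ge3$, $L\ge1$ is an integer and $2\ell L^2\le k\le n/2$, then*
$$h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ge(1-3^{1-L})H_k+3^{1-L}\,\frac{h(X)}n.$$

Inequality (2) puts weight $1$ on $h(X)/n$. For large $n$, Theorem 2 lowers this weight to any fixed positive constant using marginals of dimension $O(\log n)$. It lowers the weight to any fixed power of $1/n$ using marginals of dimension $O(\log^3n)$. Neither theorem has an additive error, and both are equalities for i.i.d. Gaussians.

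The closest work following [5] is that of Madiman, Nayar and Tkocz [7]. They derived (2) from subadditivity of entropy in dimensions that admit a Hadamard matrix, and proved a complex analogue. In both results the lower bound is $h(X)/n$.

Inequality (2) also follows from Ball's geometric Brascamp–Lieb inequality [8], in the entropic form of Carlen and Cordero-Erausquin [9]. Applied to the unit vectors $\varepsilon/\sqrt n$, this gives, with no symmetry assumption,
$$h_\pm(X):=2^{-n}\sum_{\varepsilon\in\{-1,1\}^n}h\Big(\frac{\varepsilon\cdot X}{\sqrt n}\Big)\ge\frac{h(X)}n. \tag{3}$$
We prove Theorems 1 and 2 for $h_\pm(X)$, so they strengthen (3) as well. Ammari [10] recently obtained a remainder term for the functional form of every extremizable Brascamp–Lieb inequality. That remainder is a squared Hellinger distance, so it is bounded, and its constant depends on the datum. Ours are linear in the entropies, may be arbitrarily large, and have explicit constants.

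Other EPIs for dependent variables are due to Takano [11], Johnson [12] and Rioul [13], under conditions on Gaussian perturbations of $X$. Madiman, Melbourne and Roberto [14] proved versions whose error terms are integrals of Fisher informations. They also gave conditions for an EPI in terms of $h(X_i\mid X_j,\ j\ne i)$. When these conditional entropies are equal, as they are for exchangeable $X$, the resulting bound on the normalized sum is at most $h(X)/n$.

Like [2, 5], we integrate a Fisher information inequality along the heat flow. Orthogonal decompositions of score functions were used for independent summands by Artstein, Ball, Barthe and Naor [15] and by Madiman and Barron [16]. Here we decompose the score as a function of the signs, which are independent even when the $X_i$ are not. This lets us compare the full sum with about $\log_2 n$ block sums, some of which are single coordinates. We then iterate the comparison.

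**Equality cases:** Theorem 3 shows that any bound of the form $(1-\theta)H_k+\theta H_n$ with $k<n$ requires $\theta\ge n2^{1-n}$. Thus the joint entropy cannot be removed, the restriction $n\ge3$ is necessary, and $c_n$ is optimal up to a factor $O(\log n)$. Theorem 1 also gives a short proof of the characterization in [5] of equality in (2) for $n\ge3$.

Section 2 proves Theorems 1 and 2. Section 3 treats equality and the limits on the constants, and Section 4 gives extensions. The supporting lemmas are in Appendix A.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $X_T=(X_i)_{i\in T}$. A random vector $U$ with density $f$ has entropy $h(U)=-\int f\log f$. If $f$ is smooth and positive, the score of $U$ is $\rho_U=\nabla\log f$ and its Fisher information is $I(U)=\mathbb E\|\rho_U(U)\|^2$. The number of blocks of a partition $P$ is $|P|$.

## 2 Main results

**Definition 1.** A random vector is *regular* if it has a density, finite entropy and finite second moment.

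A surjective linear image of a regular vector is regular. Its entropy is bounded above by the moment condition, and below by subadditivity after completing the map to an invertible one. All the entropies below are therefore finite. If $X$ is symmetric, the terms in the average (3) coincide, so $h_\pm(X)=h(\sum_iX_i/\sqrt n)$.

**Theorem 1.** *Let $n\ge3$ and let $X$ be a regular random vector in $\mathbb R^n$. Then*
$$h_\pm(X)\ge(1-c_n)H_n+c_nH_1,$$
*where*
$$c_3=\frac16,\qquad c_n=\frac{n-\ell-1}{(n-1)(\ell+1)}\quad(n\ge4).$$

Since $4\ell\le3(n-1)$ for $n\ge4$, we have $c_n\ge1/(4(\ell+1))$.

**Theorem 2.** *Let $n\ge3$ and let $X$ be a regular random vector in $\mathbb R^n$. If $L\ge1$ and $k$ are integers with $2\ell L^2\le k\le n/2$, then*
$$h_\pm(X)\ge(1-3^{1-L})H_k+3^{1-L}H_n.$$

Both theorems come from a procedure that repeatedly splits a sum into smaller sums and single coordinates. We first describe one split.

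### 2.1 Block sums

Let $\pi$ be a uniform permutation of $[n]$ and $\varepsilon$ a uniform sign vector, with $\pi,\varepsilon,X$ independent. For nonempty $B\subseteq[n]$ and a family $P$ of disjoint nonempty sets, put
$$\widetilde X_i=\varepsilon_iX_{\pi(i)},\qquad Y_B=\frac1{\sqrt{|B|}}\sum_{i\in B}\widetilde X_i,\qquad Y_P=(Y_B)_{B\in P}.$$
We write $\tilde h(U\mid V)=h(U\mid V,\pi,\varepsilon)$. This quantity obeys the chain rule and does not increase under further conditioning. It is unchanged if one permutation of $[n]$ is applied to all the index sets involved.

With $g_0=0$ and $g_j=jH_j$, we have
$$\tilde h(Y_{[n]})=h_\pm(X),\qquad \tilde h(\widetilde X_C)=g_{|C|}.$$
The increments $g_j-g_{j-1}=\tilde h(\widetilde X_j\mid\widetilde X_1,\dots,\widetilde X_{j-1})$ are nonincreasing. Hence $g_j$ is concave in $j$, and $H_j$ is nonincreasing.

**Definition 2.** Let $m\ge s\ge2$ be integers. An *$s$-halving partition* of an $m$-element set is defined recursively.

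- If $m<2s$, it is the partition into singletons.
- If $m\ge2s$, it consists of one block of size $\lfloor m/2\rfloor$ and an $s$-halving partition of the other $\lceil m/2\rceil$ elements.

Such a partition has $\sigma$ singletons and $q$ *large* blocks, each of size at least $s$. Since $\sigma=\lceil m/2^q\rceil\ge 2$, we have
$$s\le\sigma\le2s-1,\qquad q\le\log_2m. \tag{4}$$
For $s=2$, induction from the cases $m=2,3$ gives $q+\sigma=\lceil\log_2m\rceil+1$.

Let $P$ be either a halving partition of $B\subseteq[n]$ or its partition into singletons. Let $W=Y_Q$, where $Q$ is a possibly empty family of disjoint nonempty subsets of $[n]\setminus B$. Lemma A.4 gives
$$\tilde h(Y_P\mid W)\le|P|\;\tilde h(Y_B\mid W). \tag{5}$$
For the partition into singletons, this is a conditional form of (3). A halving partition has the advantage of reaching single coordinates with far fewer blocks.

### 2.2 The splitting procedure

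Fix an integer $s$ with $2\le s\le n$. We construct sets $C_i\subseteq[n]$ and partitions $\mathcal B_i$ of $[n]\setminus C_i$ into blocks of size at least $s$. Start from $C_0=\emptyset$ and $\mathcal B_0=\{[n]\}$.

If $\mathcal B_{i-1}$ is nonempty, step $i$ chooses a block $B\in\mathcal B_{i-1}$ that minimizes
$$\tilde h\big(Y_B\mid Y_{\mathcal B_{i-1}\setminus\{B\}},\widetilde X_{C_{i-1}}\big) \tag{6}$$
and takes an $s$-halving partition of $B$. The $\sigma_i$ singletons are added to $C_{i-1}$ to form $C_i$. The $q_i$ large blocks replace $B$ to form $\mathcal B_i$. These choices depend only on the law of $X$. We write
$$b_i=|C_i|=b_{i-1}+\sigma_i,\qquad r_i=|\mathcal B_i|=r_{i-1}-1+q_i.$$

**Lemma 2.1.** *Suppose that $L\ge1$ steps have been performed and $b_L<n$. Then*
$$h_\pm(X)\ge(1-p)H_{b_L}+pH_n,\qquad\text{where}\quad p=\frac n{n-b_L}\prod_{i=1}^L\frac{r_i}{r_i+\sigma_i}\le1.$$

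*Proof.* Since $b_L<n$, we have $r_i\ge1$ for all $i\le L$. Put $z_i=\tilde h(Y_{\mathcal B_i}\mid\widetilde X_{C_i})/r_i$, so that $z_0=h_\pm(X)$.

*One step.* Let $B$ and $P$ be the block and partition used in step $i$, and let $x$ be the minimum of (6). By the chain rule and conditioning, the sum of (6) over all blocks is at most $r_{i-1}z_{i-1}$. Thus $x\le z_{i-1}$. The chain rule and (5) now give
$$
\begin{aligned}
\tilde h\big(Y_{\mathcal B_{i-1}\setminus\{B\}},Y_P\mid\widetilde X_{C_{i-1}}\big)
&\le(r_{i-1}z_{i-1}-x)+(q_i+\sigma_i)x\\
&\le(r_i+\sigma_i)z_{i-1}.
\end{aligned}
$$
Expanding the left side with the new singletons first, we obtain
$$(r_i+\sigma_i)z_{i-1}\ge g_{b_i}-g_{b_{i-1}}+r_iz_i. \tag{7}$$

*The remaining blocks.* List $\mathcal B_L$ as $B_1,\dots,B_r$ in nondecreasing order of size, and put
$$u_j=\frac1{|B_j|}\,\tilde h\big(\widetilde X_{B_j}\mid\widetilde X_{C_L\cup B_1\cup\dots\cup B_{j-1}}\big).$$
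Further conditioning, followed by (5) for the partition into singletons, shows that
$$\tilde h\big(Y_{B_j}\mid Y_{B_1},\dots,Y_{B_{j-1}},\widetilde X_{C_L}\big)\ge u_j.$$
The $u_j$ are averages of the increments of $g$ over consecutive intervals, so they are nonincreasing. Chebyshev's sum inequality therefore yields
$$z_L\ge\frac1r\sum_ju_j\ge\frac{\sum_j|B_j|u_j}{\sum_j|B_j|}=\frac{g_n-g_{b_L}}{n-b_L}. \tag{8}$$

*Combining the steps.* Set $\tau_0=1$ and, for $1\le i\le L$,
$$\tau_i=\tau_{i-1}\frac{r_i}{r_i+\sigma_i},\qquad \alpha_i=\frac{\tau_{i-1}}{r_i+\sigma_i}=\frac{\tau_i}{r_i}.$$
Also set $b_{L+1}=n$ and $\alpha_{L+1}=\tau_L/(n-b_L)$, so that $p=n\alpha_{L+1}$. Since $r_{i+1}+\sigma_{i+1}\ge r_i$ and $n-b_L\ge r_L$, the sequence $\alpha_1,\dots,\alpha_{L+1}$ is nonincreasing.

Multiply (7) by $\alpha_i$, sum over $i$ and apply (8). Summation by parts then gives
$$z_0\ge\sum_{i=1}^{L+1}\alpha_i(g_{b_i}-g_{b_{i-1}})=\sum_{i=1}^L(\alpha_i-\alpha_{i+1})\,b_iH_{b_i}+pH_n.$$
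The coefficients of the $H$'s are nonnegative, and their sum is
$$\sum_{i=1}^{L+1}\alpha_i(b_i-b_{i-1})=\sum_{i=1}^L(\tau_{i-1}-\tau_i)+\tau_L=1.$$
Since $H_{b_i}\ge H_{b_L}$ for $i\le L$, the lemma follows. ∎

### 2.3 Proofs of the theorems

*Proof of Theorem 1.* Suppose first that $n\ge4$, and perform one step with $s=2$. This produces $\sigma\in\{2,3\}$ singletons and $q\ge1$ large blocks, with $N:=q+\sigma=\ell+1$. In Lemma 2.1,
$$1-p=1-\frac{nq}{(n-\sigma)N}=\frac{\sigma(n-N)}{(n-\sigma)N}.$$
The sequence $g_j-jH_n$ is concave and vanishes at $j=n$, so
$$\sigma(H_\sigma-H_n)\ge\frac{n-\sigma}{n-1}(H_1-H_n).$$
Hence
$$h_\pm(X)-H_n\ge(1-p)(H_\sigma-H_n)\ge\frac{n-N}{(n-1)N}(H_1-H_n),$$
which is the claim.

For $n=3$ we use Lemma A.2 directly, with the notation of Definition 3 in the appendix. Let $\mathcal P$ be uniform among the four partitions of $[3]$ that have at least two blocks. Then $\mathbb E|\mathcal P|=9/4$. If $|A|=1$, the four values of $\omega(\mathcal P,A)$ are $3,\frac32,\frac32,3$. If $A=[3]$, they are $3,3,3,0$. Both averages equal $9/4$, so $\mathcal P$ is admissible, and Lemma A.2 gives
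$$9h_\pm(X)\ge3\,\tilde h(\widetilde X_1,Y_{\{2,3\}})+g_3.$$
By (5), $\tilde h(\widetilde X_1,Y_{\{2,3\}})\ge g_1+(g_3-g_1)/2$. Thus $9h_\pm(X)\ge\frac32H_1+\frac{15}2H_3$, as required. ∎

*Proof of Theorem 2.* Take $s=L\ell$, which satisfies $2\le s\le n$. By (4), after $i\le L$ steps we have
$$b_i\le i(2s-1)<2\ell L^2\le k\le n/2.$$
So $L$ steps can be performed, and Lemma 2.1 applies. Also $\sigma_i\ge L\ell$ and $r_i\le1+i(\ell-1)\le i\ell$. Therefore
$$p\le2\prod_{i=1}^L\frac i{i+L}=2\binom{2L}L^{-1}\le3^{1-L}.$$
The last inequality holds because $\binom21=2$ and $\binom{2j+2}{j+1}/\binom{2j}j=(4j+2)/(j+1)\ge3$ for $j\ge1$. Since $H_{b_L}\ge H_k\ge H_n$, we conclude that
$$h_\pm(X)-H_n\ge(1-p)(H_{b_L}-H_n)\ge(1-3^{1-L})(H_k-H_n).\qquad∎$$

Rescaling the coordinates gives bounds in other directions.

**Corollary 2.1.** *Let $X$ be regular and symmetric in $\mathbb R^n$, $n\ge3$, and let $a\in\mathbb R^n$ have no zero entry. Take either $(k,\theta)=(1,1-c_n)$, or $\theta=3^{1-L}$ with $k$ and $L$ as in Theorem 2. Then*
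$$h(a\cdot X)\ge(1-\theta)H_k+\theta H_n+\frac1n\sum_{i=1}^n\log\big(\sqrt n\,|a_i|\big).$$

*Proof.* Apply the theorems to the symmetric vector $(\sqrt n\,a_iX_i)_{i\le n}$. This rescaling adds the last term of the display to every $H_j$. ∎

## 3 Equality cases

### 3.1 The case $n=2$ and limits on the constants

For $n=2$, Hao and Jog showed that some dependent vectors attain equality in (2). The next result gives an obstruction in every dimension.

**Theorem 3.** *Let $1\le k<n$ and $\theta\in\mathbb R$. Suppose that*
$$h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ge(1-\theta)H_k+\theta H_n$$
*for every regular symmetric $X$ in $\mathbb R^n$. Then $\theta\ge n2^{1-n}$.*

*Proof.* Let $u=(1,\dots,1)^T/\sqrt n$. For $0<\eta<1$, let $G$ be a centered Gaussian vector with covariance $\mathrm{Id}-(1-\eta^2)uu^T$. We fix $n$ and let $\eta\to0$.

First, $h(G)=\log\eta+O(1)$. The covariance of every proper marginal has eigenvalues in $[1/n,1]$, so these marginals have entropy $O(1)$. The variance of $\varepsilon\cdot G/\sqrt n$ is $\eta^2$ for the two constant sign vectors. For all other sign vectors it lies in $[1-(1-2/n)^2,\,1]$.

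Now let $X_i=\delta_iG_i$, where $\delta$ is an independent uniform sign vector. For every surjective linear map $M$,
$$h(MX\mid\delta)\le h(MX)\le h(MX\mid\delta)+n\log2.$$
Thus $X$ is regular and symmetric, and
$$h(u\cdot X)=2^{1-n}\log\eta+O(1),\qquad H_k=O(1),\qquad H_n=\frac{\log\eta}n+O(1).$$
Since $\log\eta\to-\infty$, the assumed inequality forces $\theta/n\ge2^{1-n}$. ∎

For $n=2$ this gives $\theta\ge1$, so (2) has no improvement of this form. For $n=3$, the best constant in Theorem 1 lies between $1/6$ and $1/4$. For every $n\ge3$ it is less than $1$, so $c_n$ is within a factor $4(\ell+1)$ of it.

### 3.2 Equality conditions for $n\ge3$

**Theorem 4.** *Let $n\ge3$, let $0\le c<c_n$, and let $X$ be regular. Then $h_\pm(X)=(1-c)H_n+cH_1$ if and only if the $X_i$ are independent Gaussians with a common variance.*

*Proof.* Such Gaussians clearly give equality. Conversely, equality and Theorem 1 imply $(c_n-c)(H_1-H_n)\le0$. Hence $\mathrm{TC}(X)=0$, and the coordinates are independent.

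By (1), every term in the average defining $h_\pm(X)$ is at least $H_1$, while the average equals $H_1$. So (1) holds with equality for equal weights, and the conclusion follows from its equality case. ∎

For symmetric $X$ and $c=0$, this is the characterization of Hao and Jog [5]. Theorem 1 makes its independence assertion quantitative. If the two sides of (2) differ by $\Delta$, then the relative entropy of $X$ with respect to the product of its marginals is at most $n\Delta/c_n$.

## 4 Extensions

Theorem 2 gives a form of the equal-weight EPI under limited independence.

**Corollary 4.1.** *Let $X$ be regular and symmetric in $\mathbb R^n$, $n\ge3$. Let $L\ge1$ be an integer with $2\ell L^2\le n/2$, and suppose that any $2\ell L^2$ of the coordinates are independent. Then*
$$h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ge\frac1n\sum_{i=1}^nh(X_i)-3^{1-L}\,\frac{\mathrm{TC}(X)}n.$$

*Proof.* For $k=2\ell L^2$ we have $H_k=H_1$, and $H_1-H_n=\mathrm{TC}(X)/n$. ∎

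**Remark 4.1.** A similar gain occurs when dependence is sparse. Let $X$ consist of $n/2$ independent copies of a regular symmetric pair with standard Gaussian marginals and mutual information $\mu>0$. Counting the complete pairs in a random $k$-set gives
$$H_k=H_1-\frac{(k-1)\mu}{2(n-1)}.$$
The normalized sum has variance $1$, so its entropy is at most $H_1$. Inequality (2) gives the lower bound $H_1-\mu/2$. For large $n$, Theorem 2 with $L=1+\lceil\log_3n\rceil$ and $k=2\ell L^2$ gives $H_1-O(\mu\log^3n/n)$, which is asymptotically exact.

The results also hold for vector summands.

**Theorem 5.** *Let $X_1,\dots,X_n$ take values in $\mathbb R^d$, with $X$ regular in $\mathbb R^{nd}$. Define $H_k$ as before, and let $h_\pm(X)$ be the average of $h(\sum_i\varepsilon_iX_i/\sqrt n)$ over all signs. Then Theorems 1 and 2 hold with the same constants and the same restrictions on $n$, $k$ and $L$.*

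*Proof.* In the proof of Lemma A.1, the functions $\psi$ and $\varphi_B$ become $\mathbb R^d$-valued, and their products become inner products. In Lemma A.2, the dimensions $|\mathcal P|$ and $1$ are both multiplied by $d$, so the dimensional terms still cancel. No other step involves the dimension of the summands. ∎

## 5 Conclusion

For $n\ge3$, the joint entropy bound of Hao and Jog can be strengthened by using marginal entropies. For large $n$, marginals of polylogarithmic dimension can carry all but a polynomially small part of the weight.

Several questions remain open. We do not know whether $c_n$ can be replaced by an absolute constant, and we have not classified equality at the endpoint $c=c_n$. The best weight on $H_n$ for a given $k$ is also unknown, and Theorems 2 and 3 leave a wide gap. Finally, our argument averages over permutations of the coordinates, so it does not cover the general balanced projections studied in [5].

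## Appendix A: Proofs of lemmas

**Definition 3.** Let $P$ be a partition of a set of size $m$, and let $A$ be a subset of odd size. We say that $A$ *selects* the block $B\in P$ if $|A\cap B|$ is odd and $|A\cap B'|$ is even for every other block $B'$. Put
$$\omega(P,A)=\begin{cases}m/|B|&\text{if }A\text{ selects }B,\\0&\text{if }A\text{ selects no block.}\end{cases}$$
A random partition $\mathcal P$ is *admissible* if $\mathbb E\,\omega(\mathcal P,A)\le\mathbb E|\mathcal P|$ for every $A$ of odd size.

The partition into singletons is admissible, since $\omega=m$ when $|A|=1$ and $\omega=0$ otherwise.

For $\varepsilon\in\{-1,1\}^m$ and $x\in\mathbb R^m$, write
$$y_B^\varepsilon(x)=\frac1{\sqrt{|B|}}\sum_{i\in B}\varepsilon_ix_i,\qquad y_P^\varepsilon(x)=\big(y_B^\varepsilon(x)\big)_{B\in P}.$$
In Lemmas A.1 and A.2, entropies and Fisher informations are computed for fixed signs and a fixed partition. They are then averaged over the partition and over independent uniform signs.

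**Lemma A.1.** *Let $X$ be regular in $\mathbb R^m$. For $t>0$, let $X^t=X+\sqrt t\,Z$, where $Z$ is an independent standard Gaussian vector. If $\mathcal P$ is an admissible random partition of $[m]$, then*
$$\mathbb E_{\mathcal P,\varepsilon}\,I\big(y_{\mathcal P}^\varepsilon(X^t)\big)\ge\mathbb E|\mathcal P|\cdot\mathbb E_\varepsilon\,I\big(y_{[m]}^\varepsilon(X^t)\big).$$

*Proof.* Fix a partition $P$. For given $\varepsilon$, let $U=y_P^\varepsilon(X^t)$ and $S=y_{[m]}^\varepsilon(X^t)$. Then $S=v\cdot U$ for the unit vector with entries $v_B=\sqrt{|B|/m}$.

The map $y_P^\varepsilon$ has orthonormal rows, so $U=y_P^\varepsilon(X)+\sqrt t\,G$ with $G$ standard Gaussian and independent of $X$. Differentiating the Gaussian convolutions gives
$$\rho_U(U)=-t^{-1/2}\,\mathbb E[G\mid U],\qquad\rho_S(S)=-t^{-1/2}\,\mathbb E[v\cdot G\mid S].$$
In particular, both scores are square integrable. The vector $G-(v\cdot G)v$ is centered and independent of $S$. We thus obtain the standard projection identity
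$$\mathbb E[\rho_U(U)\mid S]=v\,\rho_S(S). \tag{9}$$

Now regard the scores as functions of the signs, keeping in mind that the laws of $S$ and $U$ also depend on $\varepsilon$:
$$\psi(\varepsilon,x)=\rho_S\big(y_{[m]}^\varepsilon(x)\big),\qquad\varphi_B(\varepsilon,x)=\Big(\rho_U\big(y_P^\varepsilon(x)\big)\Big)_B.$$
Expectations of these functions are taken over $\varepsilon$ and $x=X^t$. Put $J=\mathbb E\psi^2=\mathbb E_\varepsilon I(S)$. By (9),
$$\mathbb E[\varphi_B\psi]=v_BJ. \tag{10}$$

For fixed $x$, expand in the Walsh basis $\chi_A(\varepsilon)=\prod_{i\in A}\varepsilon_i$, with coefficients $\hat\psi(A,x)$ and $\hat\varphi_B(A,x)$. Let $w_A=\mathbb E\,\hat\psi(A,X^t)^2$. These numbers do not depend on $P$, and they sum to $J$. Reversing all signs changes $\psi$ to $-\psi$, so $w_A=0$ when $|A|$ is even.

Reversing the signs in one block $B'$ reflects the $B'$-coordinate of both $U$ and the point $y_P^\varepsilon(x)$. This changes the sign of $\varphi_B$ if $B'=B$, and leaves $\varphi_B$ unchanged otherwise. The same operation multiplies $\chi_A$ by $(-1)^{|A\cap B'|}$. Hence $\hat\varphi_B(A,x)=0$ unless $A$ selects $B$.

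By (10), Parseval's identity and $2ab\le a^2+b^2$,
$$2J=\frac2{v_B}\sum_{A\text{ selects }B}\mathbb E\big[\hat\varphi_B(A,X^t)\,\hat\psi(A,X^t)\big]\le\mathbb E\varphi_B^2+\frac m{|B|}\sum_{A\text{ selects }B}w_A.$$
Summing over $B\in P$ gives
$$2|P|J\le\mathbb E_\varepsilon I(U)+\sum_{|A|\text{ odd}}\omega(P,A)\,w_A.$$
Finally, average over $P=\mathcal P$. By admissibility, the last sum averages to at most $\mathbb E|\mathcal P|\cdot J$, and the lemma follows. ∎

**Lemma A.2.** *If $X$ is regular in $\mathbb R^m$ and $\mathcal P$ is an admissible random partition of $[m]$, then*
$$\mathbb E_{\mathcal P,\varepsilon}\,h\big(y_{\mathcal P}^\varepsilon(X)\big)\le\mathbb E|\mathcal P|\cdot h_\pm(X).$$

*Proof.* Let $U$ be regular in $\mathbb R^d$ and let $G$ be an independent standard Gaussian vector. The integral form of de Bruijn's identity [13, 17] states that
$$h(U)=\frac d2\log(2\pi e)-\frac12\int_0^\infty\Big(I(U+\sqrt t\,G)-\frac d{1+t}\Big)\,dt.$$
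Apply this to the finitely many vectors $y_P^\varepsilon(X)$ and $y_{[m]}^\varepsilon(X)$. The dimensional terms cancel, so the right side of the claim minus its left side equals
$$\frac12\int_0^\infty\Big(\mathbb E_{\mathcal P,\varepsilon}\,I\big(y_{\mathcal P}^\varepsilon(X^t)\big)-\mathbb E|\mathcal P|\cdot\mathbb E_\varepsilon\,I\big(y_{[m]}^\varepsilon(X^t)\big)\Big)\,dt.$$
The integrand is nonnegative by Lemma A.1. ∎

**Lemma A.3.** *For $m\ge s\ge2$, a uniformly random $s$-halving partition of $[m]$ is admissible.*

*Proof.* Fix $s$, and let $N_m$ be the number of blocks. We use induction on $m$. If $m<2s$, the partition consists of singletons and is admissible.

Let $m\ge2s$, $u=\lfloor m/2\rfloor$ and $t=\lceil m/2\rceil$. We generate $\mathcal P$ by choosing a uniform $u$-set $D$, and then a uniform $s$-halving partition $\mathcal P'$ of $T=[m]\setminus D$. Let $A$ have odd size $a$. If $A=[m]$, then $A$ selects no block, because $\mathcal P$ has at least two singletons. We may therefore assume $a<m$.

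We claim that
$$\beta:=\mathbb P\big(|A\cap T|\text{ is odd}\big)\le\frac tm. \tag{11}$$
If $m$ is even, then $D$ and $T$ have the same law, and exactly one of them meets $A$ in an odd number of points. So $\beta=1/2$.

If $m$ is odd, generate $D$ as follows. Choose uniformly one of the $m!!$ ways to divide $[m]$ into $u$ pairs and one leftover point. Then put one point of each pair into $D$, using independent fair coins.

If some pair has exactly one point in $A$, then $|A\cap T|$ is odd with conditional probability $1/2$. Otherwise, $A$ consists of whole pairs and the leftover point. This happens for exactly $a!!\,(m-a-1)!!$ of the divisions. Writing $m-a=2j$ with $j\ge1$, and reading empty products as $1$, we have
$$(m-a-1)!!=\prod_{i=1}^{j-1}(1+2i)\le\prod_{i=1}^{j-1}(a+2i)=\frac{(m-2)!!}{a!!}.$$
The second case thus has probability at most $1/m$. Hence $\beta\le\frac12+\frac1{2m}=t/m$, which proves (11).

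If $|A\cap T|$ is even, then $A$ can select only $D$, so $\omega(\mathcal P,A)\le m/u$. If $|A\cap T|$ is odd, then $|A\cap D|$ is even, and $\omega(\mathcal P,A)=\frac mt\,\omega(\mathcal P',A\cap T)$. The induction hypothesis gives
$$\mathbb E\,\omega(\mathcal P,A)\le(1-\beta)\frac mu+\beta\,\frac mt\,N_t.$$
Since $N_t\ge2$ and $t\le2u$, the right side is nondecreasing in $\beta$. At $\beta=t/m$ it equals $1+N_t=N_m$. Together with (11), this completes the induction. ∎

**Lemma A.4.** *In the setting of Section 2.1, let $P$ be a halving partition of $B\subseteq[n]$ or its partition into singletons. Let $W=Y_Q$, where $Q$ is a family of disjoint nonempty subsets of $[n]\setminus B$. Then*
$$\tilde h(Y_P\mid W)\le|P|\;\tilde h(Y_B\mid W).$$

*Proof.* Condition on $\pi$ and on the signs outside $B$. The vector $\big((X_{\pi(i)})_{i\in B},W\big)$ is then a surjective linear image of $X$, so it is regular. By Fubini's theorem, the conditional law of $(X_{\pi(i)})_{i\in B}$ given $W=w$ is regular for almost every $w$. The signs inside $B$ remain uniform and independent of this vector.

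Let $\mathcal P$ be the image of $P$ under a uniform permutation of $B$. It is admissible, by Lemma A.3 or by the observation after Definition 3. Apply Lemma A.2 to each conditional law and average over the conditioning variables. This gives
$$\mathbb E_{\mathcal P}\,\tilde h(Y_{\mathcal P}\mid W)\le|P|\;\tilde h(Y_B\mid W).$$
Permutations of $B$ fix every set in $Q$. By the invariance of $\tilde h$ under permutations of the indices, every term in the average on the left equals $\tilde h(Y_P\mid W)$. ∎
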